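# Saturation and converse results for the regularization of Poisson control problems with nondegenerate singular arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tikhonov regularization of box-constrained, possibly sparse, control problems for the Poisson equation. The domain is smooth and of any dimension, the bounds are constant, and the target is of class $C^4$. If a singular arc ends at a point where the singular control lies strictly between the adjacent bang values, then the errors in the control and in the state are at least $c\,\alpha^{1/8}$ and $c\,\alpha^{5/8}$. Under a nondegeneracy assumption, the usual measure condition on the adjoint state is necessary and sufficient for every Hölder rate if a singular arc is present, and for state rates below $2/3$ otherwise. The lower bounds are attained for two classes of data. One of them contains the problems without sparsity term that have sufficiently large symmetric bounds and a target without zeros on the boundary.

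**Keywords:** optimal control, Tikhonov regularization, singular arc, converse result, saturation, Fuller phenomenon

## 1 Introduction

This article concerns the optimal control problem

$$\text{Minimize}\quad \tfrac12\|\mathcal Su-z\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}\quad\text{such that}\quad u_a\le u\le u_b\ \text{ a.e. on }\Omega \tag{P}$$

and its regularization

$$\text{Minimize}\quad \tfrac12\|\mathcal Su-z\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{such that}\quad u_a\le u\le u_b\ \text{ a.e. on }\Omega. \tag{P$_\alpha$}$$

Here $y=\mathcal Su$ solves $-\Delta y=u$ in $\Omega$ with $y=0$ on $\partial\Omega$. For $\alpha\ge0$ we write $u_\alpha$ for the solution, $y_\alpha=\mathcal Su_\alpha$ for the state, and $p_\alpha=\mathcal S(z-y_\alpha)$ for the adjoint state. Outside the set $Z=\{|p_0|=\beta\}$, the control $u_0$ takes only the values $u_a$, $0$, $u_b$. We speak of a *singular arc* if $Z$ has positive measure.

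Convergence rates for $\alpha\to0$ are usually derived from two hypotheses [14,15,16]: a source condition on a set $I\supset Z$, and a measure condition on $\Omega\setminus I$. For $I=Z$ the latter reads

$$\mu(s):=\big|\{x\in\Omega:\ 0<\big||p_0(x)|-\beta\big|<s\}\big|=O(s^\kappa)\qquad(s\to0). \tag{1}$$

It also underlies discretization error estimates [7]. For $\beta=0$ and $\kappa\le1$, von Daniels [6] showed that the two hypotheses give

$$\|u_\alpha-u_0\|_{L^2(\Omega)}=O(\alpha^{d-1/2}),\qquad \|y_\alpha-y_0\|_{L^2(\Omega)}=O(\alpha^{d}),\qquad d=\tfrac{1+\kappa}2 . \tag{2}$$

D. and G. Wachsmuth [16] proved, for a general class of operators, that a measure condition is necessary for rates $d>1$. They left the range $d\le1$ open and expected that the condition would have to be weakened there. Related converse results are given in [6,13], and [6] again lists the case $\kappa\le1$ as open. The converse theorems of inverse problem theory, e.g. [8,11,12], concern attainable data and say nothing about (1).

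We treat this question for the Poisson equation with smooth data, in every space dimension. There are three results.

1. *Saturation* (Theorem 8). Suppose that a singular arc ends at a point where $-\Delta z$ lies strictly between the two adjacent bang values. Then neither estimate in (2) holds for any $d>5/8$.
2. *Necessity* (Theorem 11). Under the nondegeneracy Assumption 2, each of the two estimates in (2) is by itself equivalent to (1). This holds for all $d>1/2$ if there is a singular arc, and for $1/2<d<2/3$ otherwise. In these cases the measure condition needs no weakening.
3. *Exact rates* (Theorem 16, Corollary 17). For two classes of problems, described in terms of the data alone, the errors have the exact orders $\alpha^{1/8}$ and $\alpha^{5/8}$. An example is $z\equiv1$, $\beta=0$ with sufficiently large symmetric bounds.

The proofs use that $p_\alpha$ solves a fourth order equation in which $\alpha^{1/4}$ acts as a length. The first two results follow from a blow-up at this scale. For the third we must control the boundary of $Z$. Its one-dimensional model is Fuller's problem [9,17], in which switching points accumulate.

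### 1.1 Standing assumptions and notation

Throughout, $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain with $C^\infty$ boundary. The numbers $u_a<0<u_b$ and $\beta\ge0$ are constants, and $z\in C^4(\bar\Omega)$. We put

$$f:=-\Delta z .$$

Since $\mathcal S$ is injective, $u_\alpha$ is unique for all $\alpha\ge0$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Open balls are denoted by $B_r(x)$, and $B_r=B_r(0)$. For a $C^3$ function $v$, let $N(v)$ be the set where $v$ and all its derivatives up to order three vanish.

We use three standard estimates. First, if $\Delta^2v$ is bounded, then $v\in W^{4,q}_{\rm loc}$ for all $q<\infty$, and for $\rho<1$

$$\|v\|_{C^{3,1/2}(B_\rho)}\le C_\rho\big(\|v\|_{L^1(B_1)}+\|\Delta^2v\|_{L^\infty(B_1)}\big). \tag{3}$$

Second, for $v\in H^2_{\rm loc}$ and a smooth cut-off function $\zeta$ we have Caccioppoli's inequality

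$$\int\Delta v\,\Delta(\zeta^4v)\ \ge\ \frac12\int|\nabla^2(\zeta^2v)|^2-C_\zeta\int_{\operatorname{supp}\zeta}v^2 . \tag{4}$$

Third, if $v\in C^3$ and $G$ is compact and disjoint from $N(v)$, then

$$|\{x\in G:\ |v(x)|<s\}|\le C\,s^{1/3}\qquad\text{for all }s>0. \tag{5}$$

This follows from Fubini's theorem and the one-dimensional bound $|\{|v|<s\}|\le C_k(s/\delta)^{1/k}$, valid on intervals where $|v^{(k)}|\ge\delta$, see [5].

### 1.2 Optimality conditions

Let $G(u)=\beta|u|$ on $[u_a,u_b]$ and $G=+\infty$ elsewhere. Optimality is equivalent to $p_\alpha-\alpha u_\alpha\in\partial G(u_\alpha)$ a.e., cf. [14,16]. By elliptic regularity [10], the functions $p_\alpha$ are bounded in $W^{4,q}(\Omega)$ for every $q<\infty$, and

$$\Delta^2p_\alpha=f-u_\alpha\ \text{ in }\Omega,\qquad p_\alpha=0,\quad \Delta p_\alpha=-z\ \text{ on }\partial\Omega . \tag{6}$$

We call $\lambda\in\{\beta,-\beta\}$ a *level*. With it we associate two bang values $u_-<u_+$ and an interval $R_\lambda$:

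$$(u_-,u_+,R_\lambda)=\begin{cases}(u_a,\,u_b,\,\mathbb R)&\text{if }\beta=0,\\ (0,\,u_b,\,(-\beta,\infty))&\text{if }\lambda=\beta>0,\\ (u_a,\,0,\,(-\infty,\beta))&\text{if }\lambda=-\beta<0.\end{cases}$$

Wherever $p_\alpha\in R_\lambda$, the optimality condition reads

$$u_\alpha=\operatorname{proj}_{[u_-,u_+]}\big((p_\alpha-\lambda)/\alpha\big)\qquad\text{for }\alpha>0, \tag{7}$$

$$u_0\in[u_-,u_+],\qquad u_0=u_\pm\ \text{ where }\pm(p_0-\lambda)>0. \tag{8}$$

We set

$$Z_\lambda=\{x\in\Omega:p_0(x)=\lambda\},\qquad N_\lambda=N(p_0-\lambda)\subset\bar\Omega,\qquad O_\lambda=\{x\in\Omega:u_-<f(x)<u_+\}.$$

Weak derivatives vanish a.e. on level sets. Hence $|Z_\lambda\setminus N_\lambda|=0$, and $u_0=f$ a.e. on $Z$.

**Lemma 1.** *For $\alpha>0$ and $h=u_\alpha-u_0$ we have*

$$\|y_\alpha-y_0\|^2+\alpha\|h\|^2+\int_\Omega\big||p_0|-\beta\big|\,|h|\ \le\ -\alpha\,(u_0,h). \tag{9}$$

*Proof.* Distinguishing the cases $|p_0|>\beta$, $|p_0|=\beta$, and $|p_0|<\beta$, we find $G(u_\alpha)-G(u_0)\ge p_0h+\big||p_0|-\beta\big||h|$. We add $G(u_0)-G(u_\alpha)\ge-(p_\alpha-\alpha u_\alpha)h$, integrate, and use $(p_\alpha-p_0,h)=-\|y_\alpha-y_0\|^2$. □

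In particular $y_\alpha\to y_0$ in $L^2(\Omega)$, and therefore $p_\alpha\to p_0$ in $C^3(\bar\Omega)$.

## 2 Sufficient conditions for convergence rates

The following nondegeneracy condition will be used for the equivalence theorem. It is not needed for the lower bounds.

**Assumption 2.** *For each level $\lambda$ we have $N_\lambda\subset O_\lambda$.*

Thus the zeros of $p_0-\lambda$ of order at least four are interior points at which $f$ lies strictly between the bang values. There is no restriction on the size or shape of $Z$. By (6), the assumption holds whenever $\beta=0$, $u_a<f<u_b$ in $\Omega$, and $z$ has no zero on $\partial\Omega$.

Under Assumption 2 the source condition of [16] holds with $I=Z$. For $\beta=0$, the next result is therefore contained in [6, Thm. 11]. We include the short argument to cover $\beta>0$.

**Theorem 3.** *Let Assumption 2 hold, and let (1) be satisfied with $0<\kappa\le1$. Then both estimates in (2) hold.*

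*Proof.* The sets $N_\lambda$ are compact subsets of $\Omega$. Choose $\phi\in C_c^2(\Omega)$ equal to $f$ on them. Then $u_0=\phi$ a.e. on $Z$, and $(\phi,h)=(-\Delta\phi,y_\alpha-y_0)$. With $L=1+\|\phi-u_0\|_{L^\infty(\Omega)}$ we obtain

$$-\alpha(u_0,h)\le\tfrac12\|y_\alpha-y_0\|^2+C\alpha^2+L\alpha\int_{\Omega\setminus Z}|h| .$$

The last term is at most $\int_\Omega\big||p_0|-\beta\big||h|+C\alpha\,\mu(L\alpha)$. Now (9) gives the claim. □

## 3 Necessary conditions for convergence rates

### 3.1 Local estimates for the adjoint state

The first lemma is a local form of the compact support property of higher order equations with strong absorption. Energy proofs of this property go back to Bernis [3].

**Lemma 4.** *For $M\ge1$ there is $c_0=c_0(n,M)>0$ with the following property. If*

$$|\Delta^2v|\le M,\qquad -v\,\Delta^2v\ge|v|/M \tag{10}$$

*in $B_r(x)$ and $x\in\operatorname{supp}v$, then $\sup_{B_r(x)}|v|\ge c_0r^4$.*

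*Proof.* Condition (10) is invariant under $v\mapsto r^{-4}v(x+r\,\cdot)$, so let $B_r(x)=B_1$. Suppose that $I:=\|v\|_{L^1(B_1)}\le1$. By (3), $v$ and $\nabla v$ are bounded on $B_{3/4}$. Hence $|v|\le CI^{1/(n+1)}$ on $B_{1/2}$. From (4) and (10) we get

$$\int_{B_{1/4}}|v|\le C\int_{B_{1/2}}v^2\le C\,I^{1+1/(n+1)} .$$

For $\tilde x\in B_{1/2}$ and $\rho\le1/2$ put $I(\rho)=\rho^{-n-4}\|v\|_{L^1(B_\rho(\tilde x))}$. By scaling, $I(\rho/4)\le C\,I(\rho)^{1+1/(n+1)}$ whenever $I(\rho)\le1$. If $\sup_{B_1}|v|$ is small enough, it follows that $I(4^{-k}/2)\to0$, and so $v(\tilde x)=0$. Then $v$ vanishes on $B_{1/2}$, which contradicts $0\in\operatorname{supp}v$. □

The next lemma is the familiar substitute for a bound on the fourth derivatives.

**Lemma 5.** *Let $K\subset\Omega$ be compact. There are $C,r_0>0$ such that $v=p_\alpha$ satisfies*

$$\inf_{\deg\Pi\le4}\ \sup_{B_\rho(x)}|v-\Pi|\le C\rho^4 \tag{11}$$

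*for all $\alpha\ge0$, $x\in K$, and $\rho\le r_0$. The infimum is taken over polynomials.*

*Proof.* Choose $r_0$ with $4r_0<\operatorname{dist}(K,\partial\Omega)$. Solving two Dirichlet problems in $B_{2\rho}(x)$, we find a biharmonic function $H_\rho$ with $|v-H_\rho|\le C\rho^4$ in this ball. Interior estimates give $|\nabla^5(H_\rho-H_{2\rho})|\le C/\rho$ in $B_\rho(x)$. Summation over the dyadic radii between $\rho$ and $r_0$ yields $|\nabla^5H_\rho|\le C/\rho$ in $B_\rho(x)$. Take for $\Pi$ the Taylor polynomial of $H_\rho$ at $x$. □

**Lemma 6.** *Let $v_k$ be defined on $B_{R_k}$, where $R_k\to\infty$. Suppose that $|\Delta^2v_k|\le C$ and that (11) holds on all balls in $B_{R_k}$, uniformly in $k$. Put $m_k=\sup_{B_2}|v_k|$. Along a subsequence, one of the following holds.*

1. *The numbers $m_k$ are bounded, and $v_k$ converges in $C^3_{\rm loc}(\mathbb R^n)$. The limit has a bounded bilaplacian and satisfies (11) on all balls.*
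2. *We have $m_k\to\infty$, and $v_k/m_k$ converges in $C^3_{\rm loc}(\mathbb R^n)$ to a nonzero biharmonic polynomial of degree at most four.*

*Proof.* Let $R\ge2$. The polynomial that approximates $v_k$ on $B_R$ is bounded by $m_k+CR^4$ on $B_2$. By equivalence of norms on polynomials, $|v_k|\le C_R(1+m_k)$ on $B_R$. Now (3) gives compactness. In the second case, the bilaplacian of $v_k/m_k$ and its constant in (11) tend to zero. □

### 3.2 Limits with vanishing regularization error

Fix a level $\lambda$ and put $p=p_0-\lambda$. We call a compact set $K$ *suitable* if $K\subset O_\lambda$ and $p_0(K)\subset R_\lambda$. In a neighborhood of such a set, $p$ satisfies (8) and (10), and (7) holds for small $\alpha$.

We treat both errors at once by means of

$$E(\alpha)=\min\big\{\|u_\alpha-u_0\|^2,\ \alpha^{-1}\|y_\alpha-y_0\|^2\big\}.$$

Its local version is, with $\alpha=r^4$,

$$e_R(x,r)=\min\Big\{r^{-n}\int_{\Omega\cap B_{Rr}(x)}|u_\alpha-u_0|^2,\ \ r^{-n-4}\int_{\Omega\cap B_{Rr}(x)}|y_\alpha-y_0|^2\Big\}.$$

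By Fubini's theorem,

$$\int_\Omega e_R(x,r)\,dx\le C R^n E(r^4). \tag{12}$$

We call a set *thin* if its Hausdorff dimension is at most $n-2$. For $n=1$ this means that it is empty.

**Lemma 7.** *Let $K$ be suitable, $x_k\in K$, $r_k\to0$, and $e_k(x_k,r_k)\to0$. Suppose that $P_k=r_k^{-4}p(x_k+r_k\,\cdot)$ converges in $C^3_{\rm loc}(\mathbb R^n)$ to $P\not\equiv0$. Then $N(P)$ is thin, and $P\ne0$ a.e.*

*Proof.* We may assume $x_k\to\bar x$. Put $\alpha_k=r_k^4$, $a=u_+-f(\bar x)>0$, and $b=f(\bar x)-u_->0$.

*Step 1: the sign of $P$ is that of a polynomial.* By (6), $u_0(x_k+r_k\,\cdot)$ converges in distributions to $U=f(\bar x)-\Delta^2P$. We have $U=u_\pm$ where $\pm P>0$, and $U=f(\bar x)$ a.e. on $\{P=0\}$. Moreover,

$$(u_{\alpha_k}-u_0)(x_k+r_k\,\cdot)=-\Delta\big[r_k^{-2}(y_{\alpha_k}-y_0)(x_k+r_k\,\cdot)\big].$$

This tends to zero in distributions, whichever term realizes the minimum in $e_k(x_k,r_k)$. With $v_k=r_k^{-4}(p_{\alpha_k}-\lambda)(x_k+r_k\,\cdot)$, formula (7) thus shows that $\operatorname{proj}_{[u_-,u_+]}(v_k)\to U$ in distributions.

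We apply Lemma 6 to $v_k$. In the first case $U$ is continuous. It takes at most three values, so it is constant. Since $P\not\equiv0$, this constant is $u_+$ or $u_-$, and we put $\Pi=1$ or $\Pi=-1$, respectively. In the second case let $\Pi$ be the limit polynomial. In both cases $U=u_\pm$ where $\pm\Pi>0$. Therefore

$$P\ge0,\ \ \Delta^2P=-a\ \text{ on }\{\Pi>0\},\qquad P\le0,\ \ \Delta^2P=b\ \text{ on }\{\Pi<0\}. \tag{13}$$

*Step 2: location of $N(P)$.* By the stratification of real algebraic sets [4], there is a thin set $\Sigma$ outside of which $\{\Pi=0\}$ is locally empty or a smooth hypersurface. We claim that $N(P)\subset\Sigma$.

Suppose that $x^*\in N(P)\setminus\Sigma$. As $\rho\to0$, the function $\operatorname{sign}\Pi(x^*+\rho\,\cdot)$ converges a.e. to $1$, to $-1$, or, after a rotation, to $\operatorname{sign}x_1$. We apply Lemma 6 to $\rho^{-4}P(x^*+\rho\,\cdot)$ along a sequence $\rho\to0$ and call the limit $v$. Recall that the mean of a biharmonic function over $\partial B_R$ has the form $c_1+c_2R^2$.

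In the second case of Lemma 6 we have $0\in N(v)$, so $v$ is a nonzero homogeneous biharmonic polynomial of degree four. Its spherical means vanish, hence it changes sign. It is even, hence $x_1v\ge0$ is impossible as well.

In the first case, suppose that the limiting sign is $1$. Then (13) gives $v\ge0$ and $\Delta^2v=-a$. But $v+c|x|^4$ is biharmonic for some $c>0$, so the spherical means of $v$ tend to $-\infty$. The sign $-1$ is excluded in the same way.

It remains to consider the first case with the limiting sign $\operatorname{sign}x_1$. Then

$$H=v+\tfrac1{24}\big(a\max(x_1,0)^4-b\max(-x_1,0)^4\big)$$

is biharmonic on $\mathbb R^n$. On $B_R$ it differs from a polynomial of degree at most four by at most $CR^4$. Interior estimates for $\Delta^3$ give $|\nabla^5H|\le C/R$ on $B_{R/2}$. Thus $H$ is a polynomial of degree at most four. However, $H\ge a x_1^4/24$ for $x_1>0$ and $H\le-b x_1^4/24$ for $x_1<0$. No such polynomial exists.

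Hence $N(P)\subset\Sigma$. By (5), $\{P=0\}\setminus N(P)$ is a null set. □

### 3.3 Lower bounds at junctions

**Theorem 8.** *Suppose that, for some level $\lambda$, a connected component of $O_\lambda$ meets both $Z_\lambda$ and $\Omega\setminus Z_\lambda$ in sets of positive measure. Then there is $c>0$ such that*

$$\|u_\alpha-u_0\|\ge c\,\alpha^{1/8},\qquad \|y_\alpha-y_0\|\ge c\,\alpha^{5/8}$$

*for all sufficiently small $\alpha>0$.*

*Proof.* By connectedness, the component contains a point $x^*$ such that every ball around it meets both sets in positive measure. Since $p_0(x^*)=\lambda$, a small closed ball $K$ around $x^*$ is suitable. Define

$$\vartheta_r(x)=\frac{|Z_\lambda\cap B_r(x)|}{|B_r|},\qquad J_r=\{x\in K:\ \tfrac14<\vartheta_r(x)<\tfrac34\}.$$

We have $|\nabla\vartheta_r|\le C/r$, and $\vartheta_r$ converges in $L^1(K)$ to the nonconstant function $\chi_{Z_\lambda}$. The $L^1$ Poincaré inequality for $\operatorname{proj}_{[1/4,3/4]}(\vartheta_r)$ therefore gives $|J_r|\ge c\,r$ for small $r$.

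We claim that there are $R,\eta>0$ with $e_R(x,r)\ge\eta$ for all $r\le\eta$ and $x\in J_r$. Otherwise we find $r_k\to0$ and $x_k\in J_{r_k}$ with $e_k(x_k,r_k)\to0$.

The functions $P_k=r_k^{-4}p(x_k+r_k\,\cdot)$ vanish on at least a quarter of $B_1$. So does every uniform limit of multiples of them. This excludes the second case of Lemma 6. Hence a subsequence converges to a function $P$ that vanishes on a set of positive measure. Since $P_k\not\equiv0$ on $B_1$, Lemma 4 gives $\sup_{B_2}|P|\ge c_0$. This contradicts Lemma 7.

Now (12) yields $E(r^4)\ge c|J_r|\ge c\,r$, which is the assertion. □

Let $\beta=0$ and $n\le3$. In the situation of Theorem 8 it follows from [6, Thm. 11] that the combined source and measure condition of [16] cannot hold with $\kappa>1/4$, however $I$ is chosen. This situation arises for very simple data.

**Corollary 9.** *The lower bounds of Theorem 8 hold in each of the following cases.*

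1. *$\beta=0$, $z$ does not vanish identically on $\partial\Omega$, and $-u_a=u_b$ is sufficiently large.*
2. *$z=0$ on $\partial\Omega$, $0<f<u_b$ in $\Omega$, and $\beta>0$ is sufficiently small.*

*Proof.* In the first case we divide $u$ and $z$ by $u_b$. The bounds become $\pm1$, and the target tends to zero in $C^4(\bar\Omega)$ as $u_b\to\infty$. In both cases we eventually have $O_\beta=\Omega$.

Comparison with the control $u=0$ or $u=f$, respectively, shows that $\|y_0-z\|\to0$. Hence $p_0-\beta\to0$ locally uniformly. On a fixed interior ball this function satisfies (10) with a fixed $M$. By Lemma 4, it eventually vanishes on a smaller ball. By the boundary conditions in (6), it does not vanish identically. □

For instance, let $z$ be a small positive multiple of the first Dirichlet eigenfunction, with eigenvalue $\lambda_1$. For $\beta=0$ we have $u_\alpha=f/(1+\alpha\lambda_1^2)$, and the control error is $O(\alpha)$. For every small $\beta>0$ it is at least $c\,\alpha^{1/8}$.

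### 3.4 Necessity of the measure condition (1)

Fix $0<\gamma<1/3$, a level $\lambda$, and a suitable set $K$. We consider small closed dyadic cubes $Q\subset K$ with center $x_Q$ and diameter $r$. We call $Q$ *active* if $p\not\equiv0$ on $Q$, and then put

$$m(Q)=\sup_{B_{2r}(x_Q)}|p|,\qquad \Phi(Q)=|Q|\,m(Q)^{-\gamma}.$$

By Lemma 4, $m(Q)\ge c_0r^4$. The next lemma says that a cube either contributes little to $\mu$ or carries a definite amount of regularization error.

**Lemma 10.** *There are $\eta\in(0,1)$ and $R>0$ such that every active dyadic cube $Q\subset K$ of diameter $r\le\eta$ has at least one of the following properties.*

**(A)** *The set $\{x\in Q:0<|p(x)|\le\eta\,m(Q)\}$ is covered by finitely many nonoverlapping active dyadic cubes $Q_i\subsetneq Q$ with $\sum_i\Phi(Q_i)\le\frac12\Phi(Q)$.*

**(B)** *$e_R(x_Q,r)\ge\eta$.*

*Proof.* Otherwise there are cubes $Q^k$, with centers $x_k$ and diameters $r_k$, that violate the statement for $\eta=1/k$ and $R=k$. We rescale them to a fixed cube $\hat Q$ of diameter one. By Lemma 6, a subsequence of $p(x_k+r_k\,\cdot)/m(Q^k)$ converges in $C^3_{\rm loc}$ to a function $v$ with $\sup_{B_2}|v|=1$.

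We claim that $N(v)$ is thin and that $\sup_{B_\rho(x)}|v|\ge c\rho^4$ for $x\in\hat Q$ and $\rho\le1$. In the first case of Lemma 6 this follows from Lemmas 7 and 4.

In the second case $v$ is a nonzero biharmonic polynomial of degree at most four, and the lower bound is elementary. If $N(v)\neq\emptyset$, we move the origin into $N(v)$. Then $v$ is homogeneous of degree four, $N(v)$ is the kernel of the linear map $x\mapsto\nabla^3v(x)$, and $v$ is constant along this kernel. As $x_1^4$ is not biharmonic, the kernel has codimension at least two.

Since $n-4\gamma>n-2$, a relative neighborhood of $N(v)\cap\hat Q$ can be covered by finitely many nonoverlapping dyadic subcubes whose diameters $\rho_i$ make $\sum_i\rho_i^{\,n-4\gamma}$ arbitrarily small. By the lower bound, we can arrange that their weights $\Phi$, computed for $v$, add up to less than $|\hat Q|/4$.

On the rest of $\hat Q$, the function $|v|^{-\gamma}$ is integrable by (5). There we select the dyadic cubes of one fine generation that meet $\{v=0\}$. Their total weight is at most the integral of $|v|^{-\gamma}$ over their union. This union shrinks to a null set under refinement, so the total weight is eventually less than $|\hat Q|/4$.

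Outside all selected cubes, $|v|$ has a positive lower bound on $\hat Q$. By uniform convergence, the corresponding subcubes of $Q^k$ satisfy (A) for large $k$. This is a contradiction. □

**Theorem 11.** *Let Assumption 2 hold, and let $0<\kappa<1/3$. Then the following are equivalent.*

1. *$\|u_\alpha-u_0\|=O(\alpha^{\kappa/2})$ for $\alpha\to0$.*
2. *$\|y_\alpha-y_0\|=O(\alpha^{(1+\kappa)/2})$ for $\alpha\to0$.*
3. *$\mu(s)=O(s^\kappa)$ for $s\to0$.*

*If in addition $|Z|>0$, then the equivalence holds for every $\kappa>0$, and all three statements are false for $\kappa>1/4$.*

*Proof.* By Theorem 3, the third statement implies the other two. Each of the first two implies $E(\alpha)=O(\alpha^\kappa)$, which we now assume.

Choose $\gamma\in(\kappa,1/3)$ and fix a level $\lambda$. By Assumption 2, $N_\lambda$ has a suitable neighborhood $K$ that is a finite union of dyadic cubes. By (5), it suffices to estimate the measure of

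$$X_s=\{x\in K:\ 0<|p(x)|<s\}.$$

Call an active cube *good* if it satisfies (A), and *bad* otherwise. For cubes of a fixed diameter $r$, the balls $B_{Rr}(x_Q)$ have bounded overlap. By Lemma 10, the bad cubes of diameter $r\le\eta$ thus have total volume at most $CE(r^4)\le Cr^{4\kappa}$.

We build a tree of active cubes.

- The roots are the active cubes in $K$ of one fixed small diameter.
- The children of a good cube are the cubes $Q_i$ from (A).
- The children of a bad cube with $r^4>s$ are its active dyadic subcubes of the next generation.
- Bad cubes with $r^4\le s$ are terminal.

Let $x\in X_s$. We follow a branch of cubes containing $x$ until we reach a terminal cube, or a good cube with $|p(x)|>\eta\,m(Q)$. This happens after finitely many steps, because $m(Q)\to|p(x)|$ along an infinite branch. In the second case we have $\eta\,m(Q)<s$, and so $|Q|\le(s/\eta)^\gamma\Phi(Q)$. Summing over the tree, we get

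$$|X_s|\le\sum_{Q\text{ terminal}}|Q|+(s/\eta)^\gamma\sum_{Q\text{ good}}\Phi(Q).$$

By (A), the last sum is at most twice the total weight of the roots and of the children of bad cubes. The children of a bad cube $Q$ of diameter $r$ have total weight at most $C|Q|r^{-4\gamma}$. With sums over dyadic diameters, we arrive at

$$|X_s|\le C\sum_{r^4\le s}r^{4\kappa}+Cs^\gamma\Big(1+\sum_{r^4>s}r^{4\kappa-4\gamma}\Big)\le Cs^\kappa\qquad(s\le1).$$

This proves the equivalence.

Finally, let $|Z_\lambda|>0$ for some $\lambda$. Then a component of $O_\lambda$ meets $N_\lambda$ in positive measure. This component is not contained in the compact set $N_\lambda\subset O_\lambda$, and $|Z_\lambda\setminus N_\lambda|=0$. Hence Theorem 8 applies and excludes the first two statements for $\kappa>1/4$. Theorem 3 then excludes the third. □

If $|Z|=0$, some restriction on $\kappa$ is unavoidable. Take $\Omega=(-1,1)$, $-u_a=u_b=1$, $\beta=0$, and $z\equiv5/12$. Then $u_0\equiv1$ and $p_0(x)=x^2(1-x^2)/24$, so $\mu(s)$ is of order $s^{1/2}$. On the other hand, [16, Thm. 3] applies with $I=(-\frac12,\frac12)$ and gives $d=1$. We do not decide the range $1/3\le\kappa\le1/2$ for problems without singular arcs.

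## 4 Exact convergence rates

We now verify (1) with $\kappa=1/4$ for two classes of problems. Let $M\ge1$ and $a,b\in[1/M,M]$, and put $j(t)=a\max(t,0)+b\max(-t,0)$. We consider

$$\Delta^2p+\xi=g,\qquad \xi\in\partial j(p),\qquad |g|\le\frac1{2M}. \tag{14}$$

Near a point $x_0\in Z_\lambda\cap O_\lambda$, the function $p_0-\lambda$ solves (14) with $a=u_+-f(x_0)$, $b=f(x_0)-u_-$, and $g=f-f(x_0)$. Solutions of (14) satisfy (10) with $2M$ in place of $M$. In Sections 4.1 and 4.2, constants depend only on $n$ and $M$.

### 4.1 Planar solutions

A *profile* is a solution $\varphi$ of $\varphi''''\in-\partial j(\varphi)$ on $\mathbb R$ with $\min\operatorname{supp}\varphi=0$. A solution on a half-line can always be continued to $\mathbb R$, by the existence theorem for bounded upper semicontinuous inclusions with convex values [2].

A *planar solution* is a function $\varphi(x\cdot e-\tau)$ with a profile $\varphi$, a unit normal $e$, and an offset $\tau\in\mathbb R$. This class is invariant under $P\mapsto\rho^{-4}P(\rho\,\cdot)$.

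**Lemma 12.** *Every profile satisfies, for $t>0$ and $0\le k\le4$,*

$$|\varphi^{(k)}|\le Mt^{4-k},\qquad W:=3\varphi'^2-4\varphi\varphi''\ge c\,t^6,\qquad |\varphi|+t|\varphi'|\ge c\,t^4 . \tag{15}$$

*If $(a_k,b_k)\to(a,b)$, then every profile for $(a,b)$ is the uniform limit on $[-1,1]$ of profiles for $(a_k,b_k)$.*

*Proof.* The upper bounds follow by integration from $0$. The function $\varphi'\varphi'''-\frac12\varphi''^2+j(\varphi)$ has derivative zero a.e., so it vanishes. Consequently

$$W''=2\varphi''^2-2\varphi'\varphi'''+4j(\varphi)=\varphi''^2+6j(\varphi).$$

Lemma 4 and the bound on $\varphi'$ give $\int_0^t|\varphi|\ge ct^5$. Hence $W\ge ct^6$. The third estimate follows from the first two.

For the last claim, let $v_k$ minimize $\int_{-2}^2\frac12v''^2+j_k(v)$ over $\varphi+H_0^2(-2,2)$, where $j_k$ belongs to $(a_k,b_k)$. By strong convexity, $v_k\to\varphi$ in $H^2$. By Lemma 4, $v_k$ eventually vanishes on any given compact subinterval of $(-2,0)$. Thus $t_k=\min(\operatorname{supp}v_k\cap[-1,2])$ tends to zero. We take $v_k(\cdot+t_k)$ on $[0,3/2]$, extend it by zero to the left, and continue it to the right. This gives the required profiles. □

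By (15), the positive zeros $t_i$ of a profile are simple. We define

$$V=\sum_i\frac{a+b}{|\varphi'(t_i)|}\,\delta_{t_i},\qquad \psi_1=\varphi',\qquad \psi_2=t\varphi'-4\varphi .$$

Here $\delta_{t_i}$ is the Dirac measure, and $V$ is locally finite on $(0,\infty)$. Differentiating the equation for $\varphi$ shows that $\psi_i''''+V\psi_i=0$ on $(0,\infty)$. Moreover, $\psi_1\psi_2'-\psi_2\psi_1'=-W$, and $|\psi_i^{(k)}|\le Ct^{2+i-k}$ for $k\le3$.

We write $x=(x',t)$ with $t=x_n$. The next lemma shows that solutions of the linearized equation are infinitesimal translations, rotations, and dilations of $\varphi(t)$, up to an error of order five.

**Lemma 13.** *Let $\|q\|_{H^2(B_{3/4})}\le1$, let $q=0$ for $t<0$, and let $\Delta^2q+V(t)q=0$ in $B_{3/4}\cap\{t>0\}$ in the sense of distributions. Then there are $A_0,A_2\in\mathbb R$ and $A_1\in\mathbb R^{n-1}$, bounded by $C$, such that*

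$$\big|q(x)-(A_0+A_1\cdot x')\,\psi_1(t)-A_2\,\psi_2(t)\big|\le C|x|^5\qquad\text{in }B_{1/4}.$$

*Proof. Step 1: tangential regularity.* We test the equation with $\chi(t/\tau)\zeta^4q$. Here $\chi\ge0$ is smooth, vanishes on $(-\infty,1]$, and equals one on $[2,\infty)$. Since $q\in H^2$ vanishes for $t<0$, these functions converge to $\zeta^4q$ in $H^2$ as $\tau\to0$. Because $V\ge0$, we obtain $\int\Delta q\,\Delta(\zeta^4q)\le0$. By (4), interior $H^2$ norms of $q$ are bounded by its $L^2$ norm.

The same argument applies to difference quotients in $x'$. By induction, every $x'$-derivative of $q$ is bounded in $H^2(B_{2/3})$ and solves the same equation. Hence $x'\mapsto q(x',\cdot)\in H^2(-\frac14,\frac14)$ is smooth for $|x'|\le\frac14$, with bounded derivatives.

Let $\psi$ be $q$ or one of its $x'$-derivatives, regarded as a function of $t$ for fixed $x'$. Then

$$\psi''''+V\psi=F:=-2\Delta_{x'}\psi''-\Delta_{x'}^2\psi\qquad\text{on }(0,\tfrac14).$$

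The right-hand side is bounded in $L^2(0,\frac14)$, and $|\psi|+t|\psi'|\le Ct^{3/2}$.

*Step 2: variation of constants.* For $i=1,2$ put

$$\omega_i=\psi'''\psi_i-\psi''\psi_i'+\psi'\psi_i''-\psi\psi_i''' .$$

Then $\omega_i'=F\psi_i$. Average $\omega_i$ against a smooth bump of integral one on $(\tau,2\tau)$, and integrate the first term by parts once. The result is $O(\tau^{3/2})$. Therefore $\omega_i(t)=\int_0^tF\psi_i$. In particular, $\omega_i$ vanishes if $\psi$ is replaced by $\psi_1$ or $\psi_2$.

Since $W>0$, we can define $c_1(t),c_2(t)$ by $\psi=\sum c_i\psi_i$ and $\psi'=\sum c_i\psi_i'$. Put $\varrho=\psi''-\sum c_i\psi_i''$ and $\varsigma=\psi'''-\sum c_i\psi_i'''$. Then $\omega_i=\varsigma\psi_i-\varrho\psi_i'$, and so $W\varrho=\omega_2\psi_1-\omega_1\psi_2$. Furthermore, $\sum c_i'\psi_i=0$ and $\sum c_i'\psi_i'=\varrho$. With (15) we get

$$t^{-1}|\varrho|+t\,|c_1'|+t^2|c_2'|\le C\int_0^t|F| . \tag{16}$$

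*Step 3: conclusion.* The values $c_i(\frac14)$ are bounded. From $F\in L^2$ and (16) we obtain $c_1=O(1)$, $c_2=O(t^{-1/2})$, and $\varrho=O(t^{3/2})$. Hence $\psi=O(t^3)$ and $\psi''=O(t)$.

This holds for all $x'$-derivatives of $q$, so $F=O(t)$ for each of them. A second use of (16) gives $c_1'=O(t)$ and $c_2'=O(1)$. Forming the coefficients $c_i$ commutes with differentiation in $x'$. For $q$ itself, Taylor's formula thus yields $c_1=A_0+A_1\cdot x'+O(|x|^2)$ and $c_2=A_2+O(|x|)$. □

### 4.2 Nearly planar junctions

We use De Giorgi's method of improvement of flatness. As in the work of Allard and Almgren [1], the neutral modes of the linearization are absorbed by exact solutions.

Let $p$ solve (14) in $B_1$, and suppose that

$$0\in\operatorname{supp}p,\qquad p(0)=0,\qquad \nabla p(0)=0. \tag{17}$$

Let $P$ be a planar solution for the same $(a,b)$, with offset $\tau$ and $\|p-P\|_{L^2(B_1)}\le\delta$. Then, uniformly in all such $p$ and $P$,

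$$\|p-P\|_{C^3(B_{3/4})}+|\tau|\to0\qquad\text{as }\delta\to0. \tag{18}$$

Indeed, the first term is small by (3) and interpolation. If $\tau<0$, then (15) gives $c\tau^4\le|P(0)|+|\tau||\nabla P(0)|$, and $P(0)$, $\nabla P(0)$ are small by (17). If $\tau>0$, then $P=0$ on $B_\tau$, while $\sup_{B_\rho}|p|\ge c_0\rho^4$ for $\rho\le1$ by Lemma 4.

**Lemma 14.** *There are $\theta\in(0,\frac14)$ and $\delta_1,C_1>0$ with the following property. Let $p$ satisfy (14) in $B_1$ and (17). Let $P$ be a planar solution for the same $(a,b)$, with normal $e$, and suppose that*

$$\|p-P\|_{L^2(B_1)}\le\delta\le\delta_1,\qquad |g|\le\delta_1\delta .$$

*Then there is a planar solution $\tilde P$ with normal $\tilde e$ such that $|\tilde e-e|\le C_1\delta$ and $\|\theta^{-4}p(\theta\,\cdot)-\tilde P\|_{L^2(B_1)}\le\delta/2$.*

*Proof.* The numbers $\theta$ and $C_1$ depend only on the constants in (4) and Lemma 13. They are specified at the end. Suppose that the claim fails for $\delta_1=1/k$, $k\in\mathbb N$, with data $p_k$, $\xi_k$, $g_k$, $a_k$, $b_k$, $\delta=\delta^{(k)}$, and $P_k=\varphi_k(t-\tau_k)$. Here we have rotated the normal to $e_n$.

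By (15) and (18) we may assume that $(a_k,b_k)\to(a,b)$, that $\tau_k\to0$, and that $\varphi_k$ converges in $C^3_{\rm loc}$ to a profile $\varphi$. Then $p_k\to\varphi(t)$ in $C^3(B_{3/4})$. Put

$$q_k=(p_k-P_k)/\delta^{(k)},\qquad w_k=(\xi_k+\Delta^2P_k)/\delta^{(k)} .$$

Then $\Delta^2q_k+w_k\to0$ uniformly, and $w_kq_k\ge0$ by monotonicity of $\partial j$. From (4) we get

$$\|q_k\|^2_{H^2(B_{3/4})}+\int_{B_{3/4}}w_kq_k\le C .$$

Let $q_k\to q$ weakly in $H^2(B_{3/4})$ and strongly in $H^1(B_{3/4})$. For $t<\tau_k$ we have $w_kq_k\ge|q_k|/(M\delta^{(k)})$. Hence $q=0$ for $t<0$.

Next we determine the limit of $w_k$ in $\{t>0\}$. On compact sets that avoid the planes $t=t_i$, we have $w_k=0$ for large $k$. Let $\zeta$ be a test function supported in a small box around a point of one such plane, and let $\varphi'(t_i)>0$. The other sign is treated in the same way.

For large $k$, each vertical segment of the box contains exactly one zero $s_k(x')$ of $p_k$ and exactly one zero $t_{i,k}$ of $P_k$. Both tend to $t_i$ uniformly. We have

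$$\int\zeta w_k=\frac{a_k+b_k}{\delta^{(k)}}\int\!\!\int_{s_k(x')}^{t_{i,k}}\zeta\,dt\,dx' .$$

By the mean value theorem, uniformly in $x'$,

$$\delta^{(k)}q_k(x',t_{i,k})=p_k(x',t_{i,k})=\big(\varphi'(t_i)+o(1)\big)\big(t_{i,k}-s_k(x')\big).$$

The traces $q_k(\cdot,t_{i,k})$ converge to $q(\cdot,t_i)$ in $L^2$. Therefore $w_k\to Vq$ in distributions on $B_{3/4}\cap\{t>0\}$, and Lemma 13 applies to a fixed multiple of $q$.

With the resulting $A_0,A_1,A_2$, let $\sigma_k=1+\delta^{(k)}A_2$, and let $\tilde e_k$ be the unit vector in the direction $(\delta^{(k)}A_1,1)$. The function

$$\hat P_k(x)=\sigma_k^{-4}\,\varphi_k\big(\sigma_k(x\cdot\tilde e_k-\tau_k+\delta^{(k)}A_0)\big)$$

is a planar solution. Moreover, $(\hat P_k-P_k)/\delta^{(k)}$ converges uniformly on $B_1$ to $(A_0+A_1\cdot x')\psi_1+A_2\psi_2$. It follows that

$$\limsup_{k\to\infty}\frac{\|\theta^{-4}(p_k-\hat P_k)(\theta\,\cdot)\|_{L^2(B_1)}}{\delta^{(k)}}\le C\theta,\qquad \limsup_{k\to\infty}\frac{|\tilde e_k-e_n|}{\delta^{(k)}}\le C,$$

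with $C$ independent of $\theta$. If $C\theta<1/2$ and $C_1>C$, then $\tilde P=\theta^{-4}\hat P_k(\theta\,\cdot)$ has the asserted properties for large $k$. This is a contradiction. □

We need one more elementary fact. If $|v|+|v'|\ge c$ and $|v'|+|v''|\le C$ on a bounded interval, then

$$|\{|v|<s\}|\le C's\qquad\text{for all }s>0, \tag{19}$$

where $C'$ depends only on $c$, $C$, and the length of the interval. To see this, split the interval into short pieces on each of which $|v|\ge c/4$ or $|v'|\ge c/4$.

**Corollary 15.** *There is $\delta_2>0$ with the following property. Let $p$ satisfy (14) in $B_1$ and (17), with $|g(x)|\le\delta_1\delta_2|x|$. Suppose that $\|p-P\|_{L^2(B_1)}\le\delta_2$ for a planar solution $P$ with the same $(a,b)$ and normal $e$. Then*

$$|\{t\in(0,\tfrac12):\ |p(te)|<s\}|\le C\,s^{1/4}\qquad\text{for all }s>0 .$$

*Proof.* We iterate Lemma 14. For each $k\ge0$, the function $\theta^{-4k}p(\theta^k\,\cdot)$ lies within $2^{-k}\delta_2$ of a planar solution in $L^2(B_1)$. The normal of this planar solution differs from $e$ by at most $2C_1\delta_2$.

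If $\delta_2$ is small, we can use (15) and (18) on $[\theta/2,1/2]$ and scale back. For $v(t)=p(te)$ and $0<t\le1/2$ this gives

$$|v|+t|v'|\ge c\,t^4,\qquad t|v'|+t^2|v''|\le C\,t^4 .$$

By (19) and scaling, the part of $\{|v|<s\}$ in $[\rho/2,\rho]$ has measure at most $Cs\rho^{-3}$. We sum over dyadic $\rho\ge s^{1/4}$ and add the length of the remaining interval. □

### 4.3 Boundary layers

In the next theorem, $u_-$ and $u_+$ belong to the level $\lambda=\beta$.

**Theorem 16.** *For every $M\ge1$ there is $\epsilon_0=\epsilon_0(\Omega,M,u_a,u_b)>0$ with the following property. Suppose that*

$$|\nabla f|\le M,\qquad u_-+\tfrac1M\le f\le u_+-\tfrac1M\qquad\text{in }\Omega,$$

*and that one of the following holds with $0<\epsilon\le\epsilon_0$.*

**(i)** *$\beta=0$ and $z=\epsilon^2z_0$ on $\partial\Omega$, where $\|z_0\|_{C^2(\bar\Omega)}\le M$ and $|z_0|\ge1/M$ on $\partial\Omega$.*

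**(ii)** *$\beta=\epsilon^4$ and $z=0$ on $\partial\Omega$.*

*Then Assumption 2 holds, $|Z|>0$, and $\mu(s)=O(s^{1/4})$. There are $c,C>0$, depending on the data, such that for all small $\alpha>0$*

$$c\,\alpha^{1/8}\le\|u_\alpha-u_0\|\le C\,\alpha^{1/8},\qquad c\,\alpha^{5/8}\le\|y_\alpha-y_0\|\le C\,\alpha^{5/8}. \tag{20}$$

*Proof.* We may assume $M\ge u_b-u_a$. Then $p=p_0-\beta$ satisfies (10) in all of $\Omega$. By (6), $p\not\equiv0$.

*Step 1: the support of $p$ is a thin layer.* The function $z-\mathcal Sf$ is harmonic and bounded by $M\epsilon^2$. Comparison with the control $u=f$ gives $\|y_0-z\|\le C\epsilon^2$, and hence $\|p\|\le C\epsilon^2$. Let $D(x)=\operatorname{dist}(x,\partial\Omega)$ and

$$\ell=\max\big\{\epsilon,\ \max_{\operatorname{supp}p}D\big\}.$$

By (3) and Lemma 4, $\ell\to0$ as $\epsilon\to0$, uniformly in the data.

For small $\ell$ we have $\Delta(4\ell^2-D^2)\le-1$ in the collar $\{D<2\ell\}$. Near the inner boundary of this collar, $p$ vanishes. We apply the maximum principle with this barrier, first to $\Delta p$ and then to $p$. This gives $|\Delta p|\le C\ell^2$ and $|p|\le C\ell^4$.

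*Step 2: blow-up.* Consider a sequence of problems, all of type (i) or all of type (ii), with $\epsilon_k\to0$. Let $p^k$ and $\ell_k$ be the corresponding quantities, and let $x_k\in\partial\Omega$. Choose coordinates in which $e_n$ is the inner normal at $x_k$, and put $P_k=\ell_k^{-4}p^k(x_k+\ell_k\,\cdot)$.

Boundary $W^{2,q}$ estimates for $\Delta P_k$, followed by Schauder estimates for $P_k$, give uniform $C^{3,1/2}$ bounds up to the boundary [10]. We pass to a subsequence along which $\epsilon_k/\ell_k\to\sigma\in[0,1]$, the values of $f$ and $z_0$ at $x_k$ converge, and $P_k\to P$ locally in $C^3$.

The limit $P$ is defined on $\{t\ge0\}$, has bounded derivatives up to order three, and vanishes for $t\ge1$. It satisfies $-\Delta^2P\in\partial J(P)$. Here, with the limiting coefficients $a,b$ in $j$:

- In case (i), $J=j$. On $\{t=0\}$ we have $P=0$ and $\Delta P=-\sigma^2\bar z$ with a constant $\bar z\ne0$.
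- In case (ii), $J(v)=j(v)+|u_a|\max(-v-2\sigma^4,0)$. On $\{t=0\}$ we have $P=-\sigma^4$ and $\Delta P=0$.

*Step 3: $P$ depends only on $t$.* Let $q$ be the difference of $P$ and one of its translates in $x'$, and let $w=\Delta q$. Both $q$ and $w$ vanish for $t=0$ and for $t\ge1$. By monotonicity of $\partial J$, we have $q\,\Delta w\le0$.

Let $\zeta=\exp(-\nu\sqrt{1+|x'|^2})$ with small $\nu>0$. Integration by parts gives $\int\zeta|\nabla q|^2=-\int\zeta qw+\frac12\int q^2\Delta\zeta$. Together with Poincaré's inequality in $t$, this yields $\int\zeta(q^2+|\nabla q|^2)\le C\int\zeta w^2$. Therefore

$$0\ge\int\zeta q\,\Delta w=\int w\,\Delta(\zeta q)\ge(1-C\nu)\int\zeta w^2 .$$

It follows that $w=0$ and $q=0$.

*Step 4: the one-dimensional limit.* Let $T\in[0,1]$ be minimal with $P=0$ on $[T,\infty)$. The function $H=P'P''-PP'''$ satisfies $H'\ge|P|/M$ and $H(T)=0$. Thus $H<0$ on $[0,T)$. In particular, $P$ and $P'$ have no common zero in $[0,T)$. The boundary values at $t=0$ now show that $T>0$ if and only if $\sigma>0$.

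Suppose that $\sigma=0$. This does not depend on the choice of $x_k$, and it implies $\ell_k=\max_{\operatorname{supp}p^k}D$ for large $k$. We repeat the construction with points $x_k$ for which $e_n\in\operatorname{supp}P_k$. Lemma 4 then gives $P\not\equiv0$, that is, $T>0$. This is a contradiction. Hence $\sigma>0$ and $T>0$ for every choice of $x_k$.

In case (ii) we have to exclude the level $-\beta$. Since $-P''''\in\partial J(P)$, taking second differences shows that $(J\circ P)''\ge-P''''P''$ in distributions. Thus $\frac12P''^2+J(P)$ is convex. It is nonnegative and vanishes at $T$, so it is nonincreasing. This gives $J(P)\le J(-\sigma^4)$, and hence $P\ge-\sigma^4$. Consequently $p_0>-\beta/2$ in $\Omega\cap B_{3\ell_k}(x_k)$ for large $k$.

In both cases, $t\mapsto P(T-t)$ therefore extends to a profile.

*Step 5: the estimate on a normal segment.* Let $T_k$ be the largest $t\in[0,2]$ with $te_n\in\operatorname{supp}P_k$. Then $T_k\le1$, and $P_k$ and $\nabla P_k$ vanish at $T_ke_n$. By uniform convergence and Lemma 4, $T_k\to T$.

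With $\rho=T/2$, the functions $\rho^{-4}P_k(T_ke_n+\rho\,\cdot)$ satisfy (17). For large $k$ they solve (14) in $B_1$, where $(a_k,b_k)$ are frozen at the center and $|g_k(x)|\le M\ell_k|x|$. They converge uniformly to a planar solution for $(a,b)$ with normal $-e_n$. By the last part of Lemma 12, this limit can be approximated by planar solutions for $(a_k,b_k)$. So Corollary 15 applies for large $k$. It controls the set $\{t:|P_k(te_n)|<s\}$ in the interval $(T_k-T/4,T_k)$.

On $[0,T_k-T/4]$ we use (19), since $P$ and $P'$ have no common zero in $[0,7T/8]$. Scaling back, we obtain

$$|\{t\in(0,2\ell_k):\ 0<|p^k(x_k+te_n)|<s\}|\le C\ell_k\,(s/\ell_k^4)^{1/4}=C\,s^{1/4} \tag{21}$$

for all $s>0$ and all large $k$, with $C$ independent of $k$ and $s$.

*Step 6: conclusion.* Every sequence of problems and boundary points with $\epsilon_k\to0$ has a subsequence with these properties. Hence there are $\epsilon_0$ and $C$ such that, for $\epsilon\le\epsilon_0$, estimate (21) holds at every boundary point. Likewise, $p_0>-\beta/2$ on all of $\Omega$ in case (ii).

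Integrating (21) over $\partial\Omega$ in normal coordinates gives $\mu(s)=O(s^{1/4})$. By Step 1, $|Z|>0$. We have $O_\beta=\Omega$, and $N_\beta$ does not meet $\partial\Omega$ by (6). In case (ii), $N_{-\beta}$ is empty. Thus Assumption 2 holds. Theorem 3 gives the upper bounds in (20), and Theorem 8 gives the lower bounds. □

**Corollary 17.** *Let $\beta=0$, and let $z\in C^4(\bar\Omega)$ have no zero on $\partial\Omega$. Then (20) holds whenever $-u_a=u_b$ is sufficiently large.*

*Proof.* Divide $u$ and $z$ by $u_b$, which leaves $\alpha$ unchanged. Then apply case (i) of Theorem 16 with bounds $\pm1$, $z_0=z$, and $\epsilon^2=1/u_b$. □

We have not proved that $\mu(s)=O(s^{1/4})$ holds for all data satisfying Assumption 2, because the argument of this section needs a nearly planar junction at some scale. By Theorem 11, this estimate on the sublevel sets of the adjoint state is equivalent to the rate $\alpha^{1/8}$ for the control.

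## References

1. Allard, W.K., Almgren, F.J.: On the radial behavior of minimal surfaces and the uniqueness of their tangent cones. Ann. of Math. 113, 215–265 (1981)
2. Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)
3. Bernis, F.: Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. Comm. Partial Differential Equations 9, 271–312 (1984)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Carbery, A., Christ, M., Wright, J.: Multidimensional van der Corput and sublevel set estimates. J. Amer. Math. Soc. 12, 981–1015 (1999)
6. von Daniels, N.: Tikhonov regularization of control-constrained optimal control problems. Comput. Optim. Appl. 70, 295–320 (2018). Theorem numbers refer to arXiv:1704.05797
7. Deckelnick, K., Hinze, M.: A note on the approximation of elliptic control problems with bang-bang controls. Comput. Optim. Appl. 51, 931–939 (2012)
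8. Flemming, J.: A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations. arXiv:1712.01499 (2017)
9. Fuller, A.T.: Study of an optimum non-linear control system. J. Electronics Control 15, 63–71 (1963)
10. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
11. Hohage, T., Weidling, F.: Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. SIAM J. Numer. Anal. 55, 598–620 (2017)
12. Neubauer, A.: On converse and saturation results for Tikhonov regularization of linear ill-posed problems. SIAM J. Numer. Anal. 34, 517–527 (1997)
13. Pörner, F., Wachsmuth, D.: Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. Math. Control Relat. Fields 8, 315–335 (2018)
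14. Wachsmuth, D., Wachsmuth, G.: Convergence and regularization results for optimal control problems with sparsity functional. ESAIM Control Optim. Calc. Var. 17, 858–886 (2011)
15. Wachsmuth, D., Wachsmuth, G.: Regularization error estimates and discrepancy principle for optimal control problems with inequality constraints. Control Cybernet. 40, 1125–1158 (2011)
16. Wachsmuth, D., Wachsmuth, G.: Necessary conditions for convergence rates of regularizations of optimal control problems. In: System Modeling and Optimization, IFIP AICT, vol. 391, pp. 145–154. Springer, Heidelberg (2013)
17. Zelikin, M.I., Borisov, V.F.: Theory of Chattering Control. Birkhäuser, Boston (1994)
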